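# ESTIMATION OF DENSITY DERIVATIVES ON FOURIER BALLS: THE BEST KERNEL ESTIMATE HAS ASYMPTOTICALLY TWICE THE MINIMAX UNIFORM RISK

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider densities $f$ whose characteristic functions satisfy $(2\pi)^{-1}\int |t|^\beta|\hat f(t)|\,dt\le L$, where $\beta\ge1$ and $\beta>r$. With $\beta=r+1$, this is the smoothness condition under which Abdulal (1986) studied the uniform consistency of kernel estimates of $f^{(r)}$. We determine how small the maximal expected uniform error can be made. The observations are independent, or uniform mixing with $\sum\alpha^{1/2}(j)<\infty$ and a summability condition on the joint densities. Over all nonrandom kernels and bandwidths, the smallest risk is asymptotic to

$$A^*\left(\frac{\log n}{n}\right)^{(\beta-r)/(2\beta+1)},$$

where $A^*$ is the supremum over the ball of an explicit functional $A(f)$. Over all estimates, the smallest risk is asymptotically one half of this. Near a density $f_0$ in the interior of the ball, the two constants are $A(f_0)$ and $A(f_0)/2$.

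AMS Subject Classification: 62G07, 62C20

Keywords: Derivatives, Exact Minimax Constant, Fourier Transform, Kernel Estimate, Uniform Norm, Uniform Mixing.

## 1. Introduction

Uniform consistency of kernel estimates of a density and its derivatives was studied for independent observations by Parzen (1962), Bhattacharya (1967) and Silverman (1978). Abdulal (1986, Lemmas 2 and 3) applied Parzen's Fourier method to uniform mixing sequences. His smoothness assumption for the $r$th derivative is $\int|t|^{r+1}|\hat f(t)|\,dt<\infty$, and he gives no rate. We ask how accurate his estimate can be under this assumption, and whether another estimate can do better.

Exact constants for the uniform risk are known on Hölder balls. They were found by Korostelev (1993) for regression, by Donoho (1994) for a signal and its derivatives in white noise, and by Korostelev and Nussbaum (1999) for densities. In each case the constant is the value of a problem of optimal recovery, and a kernel estimate attains it. Tsybakov (1998) treated Sobolev balls in white noise. Balls defined by a weighted $L^1$ norm of the Fourier transform have been much studied since Barron (1993); see Ma and Yang (2026) for regression rates up to logarithmic factors. We know of no exact constant for the uniform risk on these balls, even for independent observations.

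We show that on these balls optimal recovery still gives the constant of the best kernel estimate (Theorem 1), but the minimax constant is half as large (Theorem 2). The lower bounds use independent observations. The upper bounds hold under the dependence conditions (i) and (ii) below, which come from Theorem 1 of Abdulal (1986). When $\beta=r+1$, the kernel constant is approached by probability kernels of the type he uses.

The reason for the factor is as follows. The ball contains densities with an almost periodic component of high frequency. This makes the bias of a kernel estimate large in so many places that it adds to the largest random error. Such a component can, however, be learned and removed. The remainder is large at only a few unknown points, and at those points the random error is negligible. We obtain two estimates, at least one of which is nearly exact at each point. When the data do not show which one, we take the midpoint.

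## 2. Estimation of $f^{(r)}(x)$ by Kernel Estimates

Fix an integer $r\ge0$ and numbers $L>0$ and $\beta\ge1$ with $\gamma=\beta-r>0$. Write

$$\hat u(t)=\int e^{itx}u(x)\,dx,\qquad |u|_s=\frac1{2\pi}\int|t|^s|\hat u(t)|\,dt .$$

Let $\mathcal W$ be the set of densities on the line with $|f|_\beta\le L$, and let $\mathcal W(f_0,\rho)=\{f\in\mathcal W:\|f-f_0\|_1\le\rho\}$. For $f\in\mathcal W$ and $0\le s\le\beta$ we have $|f|_s\le L+1$. Thus $f,\dots,f^{(r)}$ are continuous, are bounded by $L+1$, and vanish at infinity. Fourier inversion also gives

$$\|u\|_\infty\le\tau\|u\|_1/\pi+\tau^{-\beta}|u|_\beta,\qquad\tau>0. \tag{1}$$

Fix $Q\ge0$ and a nonincreasing sequence $\alpha(j)\ge0$ with $\sum\alpha^{1/2}(j)<\infty$. Let $\mathcal P(f)$ be the set of laws of stationary sequences $\{X_n\}$ with marginal density $f$ such that

(i) $|P(E_1E_2)-P(E_1)P(E_2)|\le\alpha(j)P(E_1)$ for all $m,j\ge1$, $E_1\in\sigma(X_1,\dots,X_m)$ and $E_2\in\sigma(X_{m+j},X_{m+j+1},\dots)$;

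(ii) $(X_1,X_j)$ has a density $f_j$ for $j\ge2$, and $\sum_{j\ge2}|f_j(x,y)-f(x)f(y)|\le Q$.

The independent sequence always belongs to $\mathcal P(f)$. For $\mathcal V\subset\mathcal W$ define

$$R_n(\mathcal V)=\inf_T\ \sup_{f\in\mathcal V}\ \sup_{P\in\mathcal P(f)}E\|T-f^{(r)}\|_\infty ,$$

where $T$ ranges over all estimates based on $X_1,\dots,X_n$. Define $R_n^{\rm ker}(\mathcal V)$ in the same way, with $T$ restricted to

$$T(x)=\frac1n\sum_{i=1}^n g_n(x-X_i),\qquad g_n\text{ nonrandom, bounded and continuous}. \tag{2}$$

This includes $g_n(x)=h_n^{-r-1}K^{(r)}(x/h_n)$ for any nonrandom bandwidth $h_n$. The kernel may be signed and may change with $n$.

We put

$$\Lambda=\log n,\qquad\nu=n/\Lambda,\qquad a=a_n=\nu^{-1/(2\beta+1)},\qquad\psi_n=a^\gamma,$$

and

$$A(f)=\left[\frac{2\beta+1}{2r+1}\,(L-|f|_\beta)\right]^{\frac{2r+1}{2\beta+1}}\left[\frac{\|f\|_\infty}{\pi(2r+1)(\beta+r+1)}\right]^{\frac{\beta-r}{2\beta+1}},\qquad A^*=\sup_{f\in\mathcal W}A(f). \tag{3}$$

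The letter $C$ denotes constants which do not depend on $n$. In the upper bounds, all constants and all terms $o(1)$ and $o_P(1)$ are uniform in $f$ and $P$.

We use three standard consequences of (i) [see Billingsley (1968), pp. 170-171, and Bradley (2005)]. Across a gap $j$:

- the conditional mean of a bounded variable $Y$ given the past differs from $EY$ by at most $2\alpha(j)\|Y\|_\infty$;
- correlations are at most $2\alpha^{1/2}(j)$;
- the joint law of past and future is within $\alpha(j)$ of the product law in total variation.

For bounded $g$ let $\sigma^2(g)=\sup_m m^{-1}\operatorname{Var}\sum_{i\le m}g(X_i)$. The correlation bound and (ii) give, respectively,

$$\sigma^2(g)\le C\,Eg^2(X_1),\qquad\sigma^2(g)\le Eg^2(X_1)+2Q\|g\|_1^2. \tag{4}$$

The first two lemmas control the random error.

**Lemma 1.** Given $\varepsilon,D>0$, there is $q_0$ with the following property. If $y\ge1$, $n/y\ge q_0$, $\sigma\ge\sigma(g)$ and $\|g\|_\infty\le D\sigma(n/y)^{1/6}$, then

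$$P\Big(\Big|\frac1n\sum_{i=1}^n\{g(X_i)-Eg(X_i)\}\Big|>(1+\varepsilon)\sigma\sqrt{2y/n}\Big)\le4e^{-y}.$$

*Proof.* We may take $\sigma=1$. Put $q=(n/y)^{1/3}$ and $\lambda=\sqrt{2y/n}$, so that $\lambda|g-Eg|\le3D/q$. Fix $\zeta\in(0,1)$. Cut $1,\dots,n$ into alternate long and short blocks, of lengths $m=\lfloor\zeta q/3D\rfloor$ and $l=\lfloor\zeta^2m\rfloor$. The first block is long, and the last may be incomplete. Let $S'$ and $S''$ be the centered sums over the long and the short blocks.

The centered sum $Y$ over a long block of length $m'\le m$ has $|\lambda Y|\le\zeta$. Its conditional exponential moment $E(e^{\lambda Y}\mid\text{earlier long blocks})$ is therefore at most $1+\frac12e^\zeta\lambda^2m'+6\alpha(l)$. Hence

$$Ee^{\lambda S'}\le\exp\{e^\zeta y+6\alpha(l)(n/m+1)\}.$$

Since $\alpha^{1/2}$ is monotone and summable, $\alpha(l)=o(q^{-2})$. Also $n/m=O(yq^2)$. So the right side is at most $\exp(e^{2\zeta}y)$ for large $q$.

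The short blocks have total length at most $\zeta^2n$, and the same bound holds for $Ee^{\lambda S''/\zeta}$. By Markov's inequality, outside an event of probability $2e^{-y}$,

$$S'+S''\le(1+\zeta)(1+e^{2\zeta})\,y/\lambda=\tfrac12(1+\zeta)(1+e^{2\zeta})\sqrt{2ny}.$$

Take $\zeta$ small, and repeat with $-g$. ∎

Let $\mathcal H$ be the set of real functions whose Fourier transforms are infinitely differentiable with compact support. Write $H_a(x)=a^{-1}H(x/a)$, and let $\Gamma=(a/\Lambda)\mathbb Z$. For $H\in\mathcal H$ and a stretch of $n'=\lfloor\vartheta n\rfloor$ consecutive observations, with $\vartheta\in(0,1]$ fixed, put

$$Z_H(x)=\frac{a^{-\beta}}{n'}\sum_i\{H_a(x-X_i)-EH_a(x-X_i)\}.$$

**Lemma 2.**

(a) We have

$$\|Z_H\|_\infty\le\Big\{\frac{2\|f\|_\infty}{\vartheta(2\beta+1)}\Big\}^{1/2}\|H\|_2+o_P(1).$$

The same bound, with $o(1)$, holds for $E\|Z_H\|_\infty$. Moreover $P(\|Z_H\|_\infty>C_H)=O(n^{-2})$ for some constant $C_H$.

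(b) If $S\subset\Gamma$ is nonrandom and has $O(\Lambda^8)$ points, then $\max_S|Z_H|=o_P(1)$.

(c) Fix $\varepsilon,D>0$. For large $n$, every nonrandom signed measure $\mu$ on $\Gamma$ with total variation at most $D$ and atoms of size at most $\Lambda^{-5}$ satisfies

$$P\big(\sup\nolimits_\Gamma|\mu*Z_H|>\varepsilon\big)\le e^{-\Lambda^3}.$$

*Proof.* Let $g=a^{-\beta}H_a$ in (a) and (b), and $g=a^{-\beta}\mu*H_a$ in (c). Put $g_x=g(x-\cdot)$. Since $H$ decreases rapidly and $a^{-\beta-1}\le\nu^{2/3}$, for large $n$ and all $z$,

$$\sum_{x\in\Gamma}|H_a(x-z)|\le C\Lambda/a,\qquad\|g\|_\infty\le C\nu^{2/3},\qquad\sum_{x\in\Gamma}|g_x(z)|\le n. \tag{5}$$

We first reduce the supremum over $\Gamma$ to finitely many functions. At most $n^2$ points have $E|g_x(X_1)|>1/n$. Divide the others into at most $n^2+1$ groups, in each of which $\sum_xE|g_x(X_1)|\le2/n$. For one group let $\bar g=\sup_x|g_x|$. Then $E\bar g\le2/n$ and $E\bar g^2\le2$. The centered average of any $g_x$ in the group exceeds that of $\bar g$, in absolute value, by at most $4/n$. So it suffices to treat at most $2n^2+1$ functions. We apply Lemma 1 to them, with $n'$ in place of $n$.

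(a) Here $\|g\|_2^2=\nu\|H\|_2^2$, $\|g\|_1^2=O(a\nu)$ and $\sum_xEg_x^2\le C\nu\Lambda/a$. So at most $C\Lambda^2/a$ points have $Eg_x^2>\nu/\Lambda$. For these, the second part of (4) allows

$$\sigma^2=\nu(\|f\|_\infty\|H\|_2^2+\varepsilon),\qquad y=(1+\varepsilon)\Lambda/(2\beta+1).$$

For all the remaining functions, the first part of (4) allows $\sigma^2=\varepsilon\nu$ and $y=4\Lambda$. By (5), Lemma 1 applies in both cases, and both union bounds tend to zero. As $\varepsilon$ is arbitrary, the first assertion holds on $\Gamma$. The choice $\sigma^2=C\nu$, $y=4\Lambda$ gives the last assertion on $\Gamma$.

The spectrum of $Z_H$ lies in $[-C/a,C/a]$, so Bernstein's inequality gives $\|Z_H'\|_\infty\le(C/a)\|Z_H\|_\infty$. Hence $\|Z_H\|_\infty\le(1+O(1/\Lambda))\sup_\Gamma|Z_H|$. The bound for the mean follows because $\|Z_H\|_\infty\le n$ always.

(b) Take $\sigma^2=C\nu$ and $y=\varepsilon\Lambda$, with $\varepsilon$ arbitrarily small.

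(c) By (5), $\|g\|_\infty\le Ca^{-\beta-1}\Lambda^{-4}$. Therefore $\|g\|_2^2\le\|g\|_\infty\|g\|_1\le C\nu\Lambda^{-4}$. Lemma 1 applies with $\sigma^2=\nu\Lambda^{-3}$ and $y=2\Lambda^3$. Its threshold is $O(\Lambda^{-1/2})$, and $4(2n^2+1)e^{-y}\le e^{-\Lambda^3}$. ∎

The next two lemmas solve the problem of optimal recovery, following the scheme of Donoho (1994). For $c>0$ let $k_c(t)=(1-|ct|^\gamma)_+$ and

$$I(c)=\frac1{2\pi}\int t^{2r}k_c^2(t)\,dt=\frac{2\gamma^2c^{-2r-1}}{\pi(2r+1)(\beta+r+1)(2\beta+1)},$$

$$\omega(\ell,M,c)=\ell c^\gamma+\{2MI(c)/(2\beta+1)\}^{1/2}.$$

Differentiation in $c$ shows that

$$A(f)=\inf_{c>0}\omega(L-|f|_\beta,\|f\|_\infty,c). \tag{6}$$

For an even $K\in\mathcal H$ with $0\le\hat K\le\hat K(0)=1$, put

$$B_n(f)=\frac1{2\pi\psi_n}\int|t|^r\{1-\hat K(at)\}|\hat f(t)|\,dt,\qquad N(f)=\Big\{\frac{2\|f\|_\infty}{2\beta+1}\Big\}^{1/2}\|K^{(r)}\|_2 .$$

**Lemma 3.** Suppose that either

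(a) $\Omega>A^*$ and $\mathcal V=\mathcal W$; or

(b) $f_0$ is a density with $|f_0|_\beta<L$, $\Omega>A(f_0)$, and $\mathcal V=\mathcal W(f_0,\rho)$ with $\rho$ small enough.

Then there is such a $K$ with $B_n(f)+N(f)\le\Omega$ for all large $n$ and all $f\in\mathcal V$. If $\beta=r+1$, $K$ may be taken to be a probability density.

*Proof.* Let $\ell_\tau(f)=(2\pi)^{-1}\int_{|t|>\tau}|t|^\beta|\hat f|$. We first find $c$ and $\tau$ such that

$$\sup_{f\in\mathcal V}\omega(\ell_\tau(f),\|f\|_\infty,c)<\Omega. \tag{7}$$

In case (b), take the minimizer in (6) for $f_0$. For $f\in\mathcal V$ we have $|\hat f-\hat f_0|\le\rho$. Together with (1), this gives

$$\ell_\tau(f)\le L-|f_0|_\beta+\ell_\tau(f_0)+\tau^{\beta+1}\rho,\qquad\|f-f_0\|_\infty\le\tau\rho+2L\tau^{-\beta}.$$

Take $\tau$ large and then $\rho$ small.

In case (a), let $m_\beta$ be the supremum of $\|f\|_\infty|f|_\beta^{-1/(\beta+1)}$ over densities with $|f|_\beta<\infty$. It is finite by (1), and the ratio does not change when the density is rescaled. Hence $A^*=\max_{0<z<L}\min_c\Phi(z,c)$, where

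$$\Phi(z,c)=\omega(L-z,\ m_\beta z^{1/(\beta+1)},\ c).$$

By (3), the maximum is at $z^*=\gamma L/\{\gamma+(2r+1)(\beta+1)\}$. Let $c$ minimize $\Phi(z^*,\cdot)$. Both partial derivatives of $\Phi$ vanish at $(z^*,c)$, and $\Phi$ is concave in $z$. Thus $\Phi(z,c)\le A^*$ for $0\le z\le L$.

Given $f\in\mathcal W$, let $\bar f$ be the density with transform $(1-|t|/\tau)_+\hat f(t)$. Then $\ell_\tau(f)\le L-|\bar f|_\beta$ and $\|f-\bar f\|_\infty\le(L+1)/\tau$. So (7) holds for large $\tau$.

Now let $\varepsilon>0$. Choose $K$ so that

$$1-\hat K(t)\le(1+\varepsilon)|ct|^\gamma,\qquad1-\hat K(t)=o(|t|^\gamma)\ \ (t\to0),\qquad\|K^{(r)}\|_2^2\le(1+\varepsilon)^2I(c).$$

It suffices to take for $\hat K$ a close smooth even majorant of $k_c$, at most 1, and equal to 1 near the origin. If $\gamma=1$ we may instead take $\hat K=k_c*\varphi*\varphi/(k_c*\varphi*\varphi)(0)$, where $\varphi$ is a smooth even density with small support. Then $K$ is a positive multiple of Fejér's kernel times $\hat\varphi^2$, and so is a probability density.

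In either case $B_n(f)\le(1+\varepsilon)c^\gamma\ell_\tau(f)+o(1)$. The lemma follows from (7) when $\varepsilon$ is small. ∎

**Lemma 4.** For $\ell,M,\varepsilon>0$ there is a real, infinitely differentiable $G$ of compact support with

$$\int G=0,\qquad|G|_\beta<\ell,\qquad\|G\|_2^2<\frac{2M}{2\beta+1},\qquad G^{(r)}(0)>\inf_c\omega(\ell,M,c)-\varepsilon .$$

*Proof.* Let $\hat G_0(t)=z(it)^rk_c(t)$. Then $|G_0|_\beta$ and $\|G_0\|_2$ are proportional to $zc^{-\beta-r-1}$ and $zc^{-r-1/2}$. We can therefore choose $z,c>0$ so that $|G_0|_\beta=\ell$ and $\|G_0\|_2^2=2M/(2\beta+1)$. On the support of $k_c$ we have $1=|ct|^\gamma+k_c(t)$, so

$$G_0^{(r)}(0)=\frac z{2\pi}\int t^{2r}k_c(t)\,dt=c^\gamma|G_0|_\beta+\|G_0\|_2\,I(c)^{1/2}=\omega(\ell,M,c).$$

Multiply $G_0$ by a number slightly less than 1. Approximate its transform in $L^2$, on a fixed bounded interval, by smooth Hermitian functions of compact support vanishing near 0. This gives a real Schwartz function with the four properties. Finally, smooth functions of compact support and zero integral are dense among Schwartz functions of zero integral. ∎

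Put $G_n(x)=a^\beta G(x/a)$. Then

$$|G_n|_\beta=|G|_\beta,\qquad G_n^{(r)}(0)=\psi_nG^{(r)}(0),\qquad n\|G_n\|_2^2=\Lambda\|G\|_2^2.$$

The next lemma says that one such bump at an unknown place cannot be detected. Results of this kind are standard in testing; see Lepski and Tsybakov (2000).

**Lemma 5.** Let $G$ be as in Lemma 4, with support in $(-R/2,R/2)$. Let $x_1,\dots,x_m$ be at least $Ra$ apart, where $\log m\sim\log(1/a)$. Let $p_n$ be a density which is at least $M-o(1)$, uniformly, on the intervals $|x-x_j|<Ra/2$. Let $P_0$ and $P_j$ be the laws of $n$ independent observations from $p_n$ and from $p_n+G_n(\cdot-x_j)$. Then the total variation distance between $P_0$ and $m^{-1}\sum_jP_j$ tends to zero. The same holds with $-G$ in place of $G$.

*Proof.* Let $Y_j=dP_j/dP_0$. Under $P_0$, condition on which interval, if any, contains each observation. The $Y_j$ are then independent, and they have mean 1 because $\int G=0$. For $1<p<2$, independent centered variables satisfy $E|\sum\xi_j|^p\le2\sum E|\xi_j|^p$ [von Bahr and Esseen (1965)]. Hence

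$$E_0\Big|m^{-1}\sum_jY_j-1\Big|^p\le4m^{1-p}\max_jE_0Y_j^p .$$

By Taylor's formula,

$$\log E_0Y_j^p\le\{p(p-1)\|G\|_2^2/2M+o(1)\}\Lambda.$$

Since $\log m\sim\Lambda/(2\beta+1)$, the bound tends to zero when $p$ is close enough to 1. ∎

In the theorems, $\lim_{\rho\to0}\lim_{n\to\infty}$ means that the upper and the lower limit in $n$ both tend to the stated value.

**Theorem 1.** Let $\beta\ge1$ and $\beta>r$, and let the observations satisfy (i) and (ii) with $\sum\alpha^{1/2}(j)<\infty$. Then

$$\lim_{n\to\infty}\psi_n^{-1}R_n^{\rm ker}(\mathcal W)=A^*,$$

and, for every density $f_0$ with $|f_0|_\beta<L$,

$$\lim_{\rho\to0}\lim_{n\to\infty}\psi_n^{-1}R_n^{\rm ker}(\mathcal W(f_0,\rho))=A(f_0).$$

If $\beta=r+1$, these constants are approached arbitrarily closely by fixed symmetric probability kernels in $\mathcal H$ with bandwidth $a_n$.

*Proof.* Take $K$ from Lemma 3 and $g_n=(K_a)^{(r)}$. The uniform error is at most $\psi_n\{B_n(f)+\|Z_{K^{(r)}}\|_\infty\}$. Lemma 2(a) gives the upper bounds and the last assertion.

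For the lower bounds it suffices to treat $\mathcal W(f_0,\rho)$, for each $\rho>0$, with independent observations. We may assume that $f_0(0)=\|f_0\|_\infty=M$. Passing to a subsequence, we may also assume that the estimates (2) have maximal risk $O(\psi_n)$ on this set. Put $\ell=L-|f_0|_\beta$ and take $G$ from Lemma 4.

*Step 1: the bias functional.* Define

$$\mathcal L(v)=\psi_n^{-1}\{v^{(r)}(0)-g_n*v(0)\}.$$

Let $v$ be smooth, of zero integral, and supported in $[-2/\Lambda,2/\Lambda]$. If $|v|_\beta\le\ell$, then (1) with $\tau=\Lambda/4$ gives $\|v\|_\infty=O(\Lambda^{-\beta})$. So $f_0+v\in\mathcal W(f_0,\rho)$ for large $n$. The biases at $f_0$ and at $f_0+v$ are both $O(\psi_n)$. By subtraction and homogeneity, all smooth $v$ of zero integral supported in that interval satisfy

$$|\mathcal L(v)|\le C|v|_\beta. \tag{8}$$

*Step 2: a density with large bias at many points.* The function $|t|^\beta|\hat G(t)|/2\pi$ is continuous and rapidly decreasing, with integral less than $\ell$. Choose $R$ so large that its Riemann sums over all lattices of mesh $2\pi/R$ are at most $\ell$, and that $G$ is supported in $(-R/2,R/2)$. Then, for every $2\pi$-periodic $\Psi\ge0$,

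$$\frac1{2\pi}\int|t|^\beta|\hat G_n(t)|\Psi(Rat)\,dt\le\frac{\ell}{2\pi}\int_0^{2\pi}\Psi(y)\,dy. \tag{9}$$

Let $m=\lfloor1/(Ra\Lambda)\rfloor$, $x_j=jRa$ and

$$u_\theta=\sum_{|j|<m}(1-|j|/m)\cos(j\theta)\,G_n(\cdot-x_j).$$

The mean of $u_\theta$ over $\theta\in[0,2\pi]$ is $G_n$. Hence some $u=u_\theta$ has $\mathcal L(u)\ge\mathcal L(G_n)$.

We have $\hat u(t)=\hat G_n(t)F(Rat)$, where $F$ is the average of two translates of Fejér's trigonometric kernel. Thus $F\ge0$ and $F$ has mean 1. By (9), $|u|_\beta\le\ell$. By (9) with $\Psi(y)=|e^{iky}-1|F(y)$ and Schwarz's inequality,

$$|u(\cdot+x_k)-u|_\beta\le\ell\,\{2-2(1-k/m)\cos k\theta\}^{1/2},\qquad0\le k<m.$$

Fix $\delta\in(0,1)$. By the pigeonhole principle, the number of $k\in[0,\delta^2m]$ with $|e^{ik\theta}-1|\le\delta$ is at least $c_\delta m$, with $c_\delta>0$. For these $k$ the last bound is at most $2\delta\ell$, and (8) gives

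$$\mathcal L(u(\cdot+x_k))\ge\mathcal L(G_n)-C\delta, \tag{10}$$

where $C$ does not depend on $\delta$. Let $e=g_n*f_0-f_0^{(r)}$. There is a sign $\varsigma$ such that $\varsigma e(x_k)\ge0$ for at least half of these $k$. Keep only those $k$, and put $f=f_0-\varsigma u$. This density belongs to $\mathcal W(f_0,\rho)$.

*Step 3: the random error adds to this bias.* Let $E_k$ denote expectation under the density $f+\varsigma G_n(\cdot-x_k)$, which need not belong to $\mathcal W$. Put $Y_k=\varsigma\psi_n^{-1}\{T(x_k)-f^{(r)}(x_k)\}$. By (10),

$$E_kY_k=\varsigma\psi_n^{-1}e(x_k)+\mathcal L(u(\cdot+x_k))+G^{(r)}(0)-\mathcal L(G_n)\ge G^{(r)}(0)-C\delta .$$

By (8), $E_kY_k=O(1)$.

We also need $E_kY_k^2=O(1)$. Under $f$ we have $E\|T-ET\|_\infty=O(\psi_n)$. Conditioning on $X_1$ gives

$$n^{-1}(\|g_n\|_\infty-\|g_n*f\|_\infty)\le C\psi_n.$$

Since $\|g_n*f\|_\infty=O(1)$, it follows that $\|g_n\|_\infty=O(n\psi_n)$. Thus $Y=\psi_n^{-1}\{T(x)-ET(x)\}$ is a sum of independent, centered, uniformly bounded terms, and $E|Y|=O(1)$. Its variance $w$ satisfies

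$$w^3\le(E|Y|)^2EY^4\le C(w^2+w),$$

so $w=O(1)$. The density $f+\varsigma G_n(\cdot-x_k)$ is at most $2f$ for large $n$, so the variance under $E_k$ is at most twice that under $f$. This proves the claim.

For every $z>0$ it follows that

$$E_k\min(\psi_n^{-1}\|T-f^{(r)}\|_\infty,\,z)\ge E_kY_k-E_kY_k^2/z\ge G^{(r)}(0)-C\delta-C/z .$$

Average over $k$. By Lemma 5, the same bound holds under $f$, up to $o(1)$. Let $n\to\infty$, then $z\to\infty$ and $\delta\to0$. Lemma 4 and (6) complete the proof. ∎

**Remark 1.** When $\beta=r+1$, the kernels and the bandwidth in the last assertion satisfy conditions (2), (4) and (6) of Abdulal (1986). So signed kernels, or kernels changing with $n$, do not improve on the best constant available to his estimate.

## 3. Estimation of $f^{(r)}(x)$ by Arbitrary Estimates

We first isolate the frequencies of order $1/a$. Fix $\varepsilon\in(0,1/8)$. Choose even $K_0,K_1\in\mathcal H$ with $0\le\hat K_0\le\hat K_1\le1$ as follows. The transform $\hat K_0$ equals 1 near the origin and has so small a support that $\{2(L+1)\}^{1/2}\|K_0^{(r)}\|_2\le\varepsilon$. The transform $\hat K_1$ equals 1 for $|t|\le(L/\varepsilon)^{1/\gamma}$. Put

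$$H=(K_1-K_0)^{(r)},\qquad b=a^{-\beta}H_a*f .$$

Then, for $f\in\mathcal W$,

$$\|f^{(r)}-(K_0)_a*f^{(r)}-\psi_nb\|_\infty\le\varepsilon\psi_n . \tag{11}$$

By Lemma 2(a), the unbiased kernel estimate of $(K_0)_a*f^{(r)}$ has expected uniform error at most $(\varepsilon+o(1))\psi_n$. It remains to estimate $b$.

Since $\hat H$ has compact support and vanishes near the origin, there is a constant $D$ such that

$$|b|_0\le D,\qquad|\hat b|\le Da^{-\beta},\qquad\hat b(t)=0\ \text{ for }|t|>D/a. \tag{12}$$

In particular, $b$ varies by at most $D^2/\Lambda$ between neighboring points of $\Gamma$.

The following covering bound uses Maurey's sampling method [see Pisier (1981) and Barron (1993)]. It allows arbitrary positions for the points, so no condition on the tails of $f$ will be needed.

**Lemma 6.** Let $\mathcal B$ be the set of real functions satisfying (12), and let $\eta>0$. For large $n$ and any set $\Gamma_0$ of at most $n^3$ points, $\mathcal B$ contains an $\eta$-net for the distance $\max_{\Gamma_0}|u-v|$ with at most $e^{C\Lambda^2}$ elements.

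*Proof.* For $v\in\mathcal B$,

$$v(x)=\frac1{2\pi}\int_{-n}^n\{\operatorname{Re}\hat v(t)\cos tx+\operatorname{Im}\hat v(t)\sin tx\}\,dt .$$

Let four copies of $[-n,n]$ index the functions $\pm2D\cos tx$ and $\pm2D\sin tx$. Let $\Pi$ be the uniform probability on these copies. Give them the weights $(\operatorname{Re}\hat v)^\pm/4\pi D$ and $(\operatorname{Im}\hat v)^\pm/4\pi D$, whose total mass is at most 1. Distribute the remaining mass according to $\Pi$. We obtain a probability $\Pi_v\le n^3\Pi$ under which the indexed function has mean $v$.

Draw $m=\lceil C\Lambda\rceil$ functions independently from $\Pi_v$. If $C$ is large, Hoeffding's inequality shows that their average is within $\eta/2$ of $v$ on $\Gamma_0$ with probability at least $1/2$. Under $\Pi^m$ this event has probability at least $\frac12n^{-3m}$. The events belonging to functions more than $\eta$ apart are disjoint. Hence a maximal family of such functions has at most $2n^{3m}$ elements, and it is an $\eta$-net. ∎

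Split the sample into three stretches, of lengths $\lfloor\varepsilon n\rfloor$, $\lfloor\varepsilon n\rfloor$ and $\lfloor\vartheta n\rfloor$, where $\vartheta=1-4\varepsilon$. Leave gaps of length $\lfloor\varepsilon n\rfloor$ between them. Their joint law is within $2\alpha(\lfloor\varepsilon n\rfloor)$ of the product law. For events whose probability tends to one, we may therefore treat the stretches as independent.

The first two stretches determine $b$ at all but a few points. The selection rule in the proof is that of Yatracos (1985).

**Lemma 7.** Let $\eta>0$ and $s=\lceil\Lambda^5\rceil$. From the first two stretches one can construct a finitely supported $\tilde b:\Gamma\to[-D,D]$ such that, with probability tending to one,

$$\#\{x\in\Gamma:|\tilde b(x)-b(x)|>5\eta\}\le2s. \tag{13}$$

*Proof.* Let $g=a^{-\beta}H_a$, so that $b(x)=Eg(x-X_1)$. Say that $X_i$ hits $x$ if $|g(x-X_i)|>\eta/2$. Let $\Gamma_0$ be the set of points of $\Gamma$ hit by the first stretch. By (5), $\Gamma_0$ has at most $2n^2/\eta\le n^3$ points.

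Also by (5), at most $n/\eta$ points of $\Gamma$ have $|b(x)|>\eta$. Each of them is hit by $X_1$ with probability at least $\eta/(2\|g\|_\infty)\ge n^{-2/3}/C$. By (4) and Chebyshev's inequality, a block of $\lceil n^{3/4}\rceil$ observations misses such a point with probability $o(1)$. Using alternate blocks and (i), the whole stretch misses it with probability at most $\exp(-n^{1/4}/C)$. So, with probability tending to one, $|b|\le\eta$ on $\Gamma\setminus\Gamma_0$.

Given $\Gamma_0$, take a net $\mathcal N$ from Lemma 6. For each ordered pair $(u,v)$ in $\mathcal N$ such that $u-v>4\eta$ at $s$ or more points of $\Gamma_0$, select a set $F$ of $s$ such points. At most $e^{C\Lambda^2}$ sets are selected. Write $u[F]$ for the average of $u$ over $F$.

The second stretch gives the unbiased estimate $b'=b+Z_H$. By Lemma 2(c), with probability tending to one, $|b'[F]-b[F]|\le\eta/2$ for all selected $F$. Let $u\in\mathcal N$ minimize $\max_F|u[F]-b'[F]|$, and let $v\in\mathcal N$ be within $\eta$ of $b$ on $\Gamma_0$. Then $|u[F]-v[F]|\le3\eta$ for all selected $F$. Thus no set was selected for $(u,v)$ or $(v,u)$, and $|u-v|>4\eta$ at fewer than $2s$ points of $\Gamma_0$. Take $\tilde b=u$ on $\Gamma_0$ and $\tilde b=0$ elsewhere. ∎

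We now remove the part of $b$ which recurs at many places. Each step of the construction lowers the $L^1$ norm of the Fourier transform, an idea used in another setting by Green and Sanders (2008). The resulting filter has its transform in $[0,1]$, so it does not increase the bias bound $B_n(f)$.

**Lemma 8.** Let $\delta>0$, $J=\lfloor D^2/\delta^2\rfloor+1$, $\eta=2^{-J}\delta/10$ and $s'=\lceil\Lambda^6\rceil$. From $\tilde b$ one can construct a finitely supported signed measure $\mu$ on $\Gamma$ such that

(a) $0\le\hat\mu\le1$;

(b) $\mu$ has total variation at most $2^J$ and atoms of size at most $2^J/s'$;

(c) if (13) holds and $n$ is large, then $|b-\mu*b|>4\delta$ at no more than $s'+2s$ points of $\Gamma$.

*Proof.* Let $\kappa_0$ be the unit mass at 0. Suppose that $j<J$ and that $|\kappa_j*\tilde b|>2\delta$ at $s'$ or more points. Choose $s'$ of them. Let $\pi_j$ give each the mass $\pm1/s'$, with the sign of $\kappa_j*\tilde b$. Writing $\check\pi_j$ for the reflection of $\pi_j$, put

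$$\kappa_{j+1}=\kappa_j-\kappa_j*\pi_j*\check\pi_j .$$

Otherwise stop, and set $\mu=\kappa_0-\kappa_j$.

We have $\hat\kappa_j=\prod_{i<j}(1-|\hat\pi_i|^2)$, which proves (a). Expanding this product expresses $\mu$ as a sum of fewer than $2^J$ measures, each with total variation at most 1 and atoms at most $1/s'$. This proves (b). The measures $\check\pi_j*\kappa_j$ obey the same two bounds.

Suppose that (13) holds, and let $e=\tilde b-b$. For any measure $\mu'$ obeying the bounds in (b), and for large $n$,

$$\sup\nolimits_\Gamma|\mu'*e|\le2^J(5\eta+4Ds/s')\le\delta. \tag{14}$$

Put $v_j=\kappa_j*b$. At each step performed, $\int\kappa_j*\tilde b\,d\pi_j>2\delta$. By (14) with $\mu'=\check\pi_j*\kappa_j$, we get $\int v_j\,d\pi_j>\delta$. Fourier inversion and Schwarz's inequality give

$$\delta^2\le\Big(\frac1{2\pi}\int|\hat v_j||\hat\pi_j|\Big)^2\le\frac D{2\pi}\int|\hat v_j||\hat\pi_j|^2=D\,(|v_j|_0-|v_{j+1}|_0).$$

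So at most $D^2/\delta^2<J$ steps are performed. At the end, therefore, $|\kappa_j*\tilde b|>2\delta$ at fewer than $s'$ points. Since

$$b-\mu*b=\kappa_j*\tilde b-e+\mu*e\quad\text{on }\Gamma,$$

part (c) follows from (13) and (14). ∎

**Theorem 2.** Let $\beta\ge1$ and $\beta>r$, and let the observations satisfy (i) and (ii) with $\sum\alpha^{1/2}(j)<\infty$. Then

$$\lim_{n\to\infty}\psi_n^{-1}R_n(\mathcal W)=\tfrac12A^*,$$

and, for every density $f_0$ with $|f_0|_\beta<L$,

$$\lim_{\rho\to0}\lim_{n\to\infty}\psi_n^{-1}R_n(\mathcal W(f_0,\rho))=\tfrac12A(f_0).$$

In particular, $R_n^{\rm ker}(\mathcal W)/R_n(\mathcal W)\to2$.

*Proof. Lower bound.* Take independent observations, and take $f_0$, $\ell$, $M$, $G$, $m$ and $x_j$ as in the proof of Theorem 1. For large $n$, the densities $p_j=f_0+G_n(\cdot-x_j)$, $1\le j\le m$, belong to $\mathcal W(f_0,\rho)$. For any estimate $T$ put

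$$Y=\min\{\psi_n^{-1}\|T-f_0^{(r)}\|_\infty,\ G^{(r)}(0)\}.$$

By the triangle inequality, $\psi_n^{-1}\|T-p_j^{(r)}\|_\infty\ge G^{(r)}(0)-Y$. By Lemma 5, $m^{-1}\sum_jE_{p_j}Y=E_{f_0}Y+o(1)$. With Lemma 4 and (6), we obtain, uniformly in $T$,

$$E_{f_0}\|T-f_0^{(r)}\|_\infty+\sup_{f\in\mathcal W(f_0,\rho)}E_f\|T-f^{(r)}\|_\infty\ge\{A(f_0)-o(1)\}\psi_n . \tag{15}$$

The first term is at most the second, so both lower bounds follow.

*Upper bound.* Let $\Omega$, $\mathcal V$ and $K$ be as in Lemma 3. We show that $\limsup\psi_n^{-1}R_n(\mathcal V)\le\Omega/2$.

Apply Lemmas 7 and 8 with $\delta=\varepsilon/(5\|K\|_1)$, and put $b^*=b-\mu*b$. Its transform is

$$\psi_n^{-1}(1-\hat\mu(t))\,\{\hat K_1(at)-\hat K_0(at)\}\,(-it)^r\hat f(t).$$

By Lemma 8(a), $b^*$ satisfies (12), and

$$\|b^*-K_a*b^*\|_\infty\le B_n(f). \tag{16}$$

Condition on the first two stretches and suppose that (13) holds. Let $S$ consist of the points of $\Gamma$ within distance $a\Lambda$ of an exceptional point in Lemma 8(c). Then $S$ has $O(\Lambda^8)$ points. It depends on $f$ and is used only in the analysis.

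If $x\in\Gamma\setminus S$, then $|b^*|\le4\delta+D^2/\Lambda$ within distance $a\Lambda/2$ of $x$. Also $|b^*|\le D$ everywhere, and $\|K\|_1\ge1$. So, for large $n$,

$$|b^*|\le\varepsilon\quad\text{and}\quad|K_a*b^*|\le\varepsilon\qquad\text{on }\Gamma\setminus S. \tag{17}$$

From the third stretch form the unbiased estimate $V=b+Z_H$. Put

$$U=\mu*V,\qquad W=K_a*(V-U).$$

By Lemma 2(c) and Lemma 8(b), uniformly on $\Gamma$,

$$U=b-b^*+o_P(1),\qquad W=K_a*b^*+Z_{K*H}+o_P(1).$$

Since $\|K*H\|_2\le\|K^{(r)}\|_2$, Lemma 2(a) gives $\|Z_{K*H}\|_\infty\le\vartheta^{-1/2}N(f)+o_P(1)$. By Lemma 2(b), both $Z_H$ and $Z_{K*H}$ are $o_P(1)$ uniformly on $S$.

The kernel estimate of $f$ from the third stretch, with kernel $K$ and bandwidth $a$, has uniform error at most $Ca+a^\beta\|Z_K\|_\infty$. Substituting its uniform norm for $\|f\|_\infty$ gives a statistic $N_n=\vartheta^{-1/2}N(f)+o_P(1)$.

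Combining these facts with (16) and (17), we find that with probability tending to one, $N_n\le\vartheta^{-1/2}N(f)+\varepsilon$ and

$$|U-b|\le2\varepsilon,\qquad|W|\le N_n+2\varepsilon\qquad\text{on }\Gamma\setminus S, \tag{18}$$

$$|V-b|\le\varepsilon,\qquad|V-U-W|\le B_n(f)+\varepsilon\qquad\text{on }S. \tag{19}$$

Let $\Omega'=\vartheta^{-1/2}\Omega+4\varepsilon$. At each point of $\Gamma$ define

$$b_n=\begin{cases}V&\text{if }|W|>N_n+2\varepsilon,\\[2pt](U+V)/2&\text{if }|W|\le N_n+2\varepsilon\text{ and }|V-U|\le\Omega',\\[2pt]U&\text{otherwise.}\end{cases}$$

Consider the three cases on the event just described.

- In the first case the point lies in $S$, by (18). The error is at most $\varepsilon$.
- In the second case one of $U$ and $V$ is within $2\varepsilon$ of $b$. The error is at most $\Omega'/2+2\varepsilon$.
- In the third case the point does not lie in $S$, since otherwise (19) and Lemma 3 would give $|V-U|\le B_n(f)+N_n+3\varepsilon\le\Omega'$. The error is at most $2\varepsilon$.

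Thus $\sup_\Gamma|b_n-b|\le\Omega'/2+2\varepsilon$ with probability tending to one.

To pass to expectations, replace $b_n(x)$ by the nearest point of $[V(x)-C_H,V(x)+C_H]$. When $\|Z_H\|_\infty\le C_H$ this does not increase the error. In every case the new error is at most $C_H+\|Z_H\|_\infty\le C_H+n$. By Lemma 2(a),

$$E\sup\nolimits_\Gamma|b_n-b|\le\Omega'/2+2\varepsilon+o(1).$$

Extend $b_n$ to the line by using the nearest point of $\Gamma$. Estimate $f^{(r)}$ by $\psi_nb_n$ plus the unbiased estimate of $(K_0)_a*f^{(r)}$. By (11) and (12), the maximal risk on $\mathcal V$ is at most $\{\Omega'/2+4\varepsilon+o(1)\}\psi_n$. Let $\varepsilon\to0$, and then let $\Omega$ decrease to $A^*$, or to $A(f_0)$ as $\rho\to0$. ∎

**Remark 2.** The local constant $A(f_0)$ is explicit. By the proof of Lemma 3, $A^*$ is obtained from (3) by putting $|f|_\beta=z^*$ and $\|f\|_\infty=m_\beta(z^*)^{1/(\beta+1)}$. We have not evaluated the number $m_\beta$, which depends only on $\beta$.

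**Remark 3.** The estimate in Theorem 2 uses $\beta$ and $L$ (and $f_0$ in the local version), and it searches a large net. We do not propose it for computation. Some knowledge of the smoothness is necessary for the gain. By (15), an estimate whose risk at $f_0$ is $o(\psi_n)$ has maximal risk at least $\{A(f_0)-o(1)\}\psi_n$ near $f_0$, which is again the kernel constant.
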